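\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[noend]{algorithm2e}
\usepackage[numbers, compress]{natbib}

\newtheorem{theorem}{Theorem}

\begin{document}
\begin{center}
{\Large The Geometric-Mean Barrier for Aggregating Experts' Predictions with Unbounded Quadratic Loss}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small
We study how strongly large losses in the past must affect a player who aggregates predictions under the quadratic loss. The game lasts $T$ rounds and takes place in a real Hilbert space $\mathbb{H}\neq\{0\}$. In round $t$ the player sees the predictions $\gamma_t^1,\dots,\gamma_t^N\in\mathbb{H}$ of $N\geq 2$ experts, announces $\overline{\gamma}_t\in\mathbb{H}$, and then learns the outcome $\omega_t\in\mathbb{H}$. With $\ell_t(\gamma)=\|\omega_t-\gamma\|^2$, the losses are $h_t=\ell_t(\overline{\gamma}_t)$ and $l_t^n=\ell_t(\gamma_t^n)$. For an interval of rounds $I\subset[1,T]$ we define the regret, the local maximal loss and the global maximal loss by
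\[
R_I=\sum_{t\in I}h_t-\min_n\sum_{t\in I}l_t^n,\qquad
M_I=\max_{t\in I,\,n}l_t^n,\qquad
M_I^*=\max_{t\leq\max I,\,n}l_t^n .
\]
All regret guarantees refer to intervals with $M_I>0$, and we put $\rho_I=\sqrt{M_I^*/M_I}\geq1$.

The two maxima can be far apart. In regression ($\mathbb{H}=\mathbb{R}$) this happens when a calm period follows an outlier. In density forecasting ($\mathbb{H}=\mathcal{L}^2(\mathbb{R}^D)$) one sharply peaked density is enough. A bound proportional to $M_I^*$ may then exceed the total loss of every expert on $I$.

Korotin, V'yugin and Burnaev \cite{korotin} achieve $R_{[1,T]}\leq4(2\ln N+1)M_{[1,T]}$ with no advance information on the losses; see also \cite{mayo}. Their learning rate depends on the diameter of the \emph{current} predictions, and their estimate of the scale never decreases. If all losses are at most a known $B^2$, Fixed Share \cite{herbster} gives $R_I=O(B^2\ln(NT))$ on all intervals \cite{adamskiy,hazan}. Shifting regret for unbounded losses is bounded in \cite{vyugin}, with square-root rates and a term proportional to the global range. The closest negative result that we know is \cite[Theorem 18]{chen}: for linear losses, interval regret cannot adapt to the size of the comparator's own losses, although shifting regret can. That result concerns neither curved losses nor the maximum over all experts.

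In this paper, we determine how far the maximal loss in the bound of \cite{korotin} can be localized. The limit is the geometric mean: $R_I=O\big(\sqrt{M_IM_I^*}\,\ln(NT)\big)$ is attainable on all intervals, while any larger weight on $M_I$ costs a power of $T$. For $M_I$ alone, the best factor has order $\min(T,\ln N+T^{1/3})$. Both facts follow from a trade-off which we find up to absolute constants (Theorems \ref{thm-upper}--\ref{thm-minimax}). Looking at the current predictions, as in \cite{korotin}, turns out to be essential: without it, every positive weight on $M_I$ costs a power of $T$ (Theorem \ref{thm-blind}). Finally, the barrier disappears when the regrets are summed over a partition of the game (Theorem \ref{thm-tracking}).

The trade-off is described by the function
\[
\psi_k(\rho)=\rho\ln(1+k/\rho),\qquad k\geq1,\quad\rho\geq1 .
\]
It increases in $\rho$ from $\ln(1+k)$ to $\psi_k(\infty):=k$, and $\psi_k(\rho)/\rho$ decreases. We write $b_t=\max_n\|\omega_t-\gamma_t^n\|$ and $d_t=\max_{n,n'}\|\gamma_t^n-\gamma_t^{n'}\|$, so that $d_t\leq2b_t$. The Fixed Share update of a probability vector $w$, with scale $s$ and rate $\alpha$, is
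\begin{equation}\label{fs}
w^n\leftarrow\frac{\alpha}{N}+(1-\alpha)\frac{w^n\exp(-l_t^n/(2s^2))}{\sum_{n'}w^{n'}\exp(-l_t^{n'}/(2s^2))}.
\end{equation}
For $i=0,1,\dots$ we put $L_i=30\psi_k(2^i)$ and define $\sigma_i:\mathbb{R}\to[0,1]$ by
\[
\sigma_i(z)=\tfrac12v_i(z)^3,\qquad v_i(z)=\frac{2^i}{k}\Big(\exp\frac{z}{30\cdot2^i}-1\Big)\qquad\text{for }0\leq z\leq L_i,
\]
by $\sigma_i(z)=0$ for $z\leq0$, and by the symmetry $\sigma_i(2L_i-z)=1-\sigma_i(z)$. Since $v_i(L_i)=1$, the function $\sigma_i$ is non-decreasing and continuously differentiable.

\begin{algorithm}[!htb]
\small
\SetKwInOut{Input}{Parameters}
\Input{number of experts $N$, real $k\geq1$.}
$B\leftarrow0$; $w_i\leftarrow(\frac1N,\dots,\frac1N)$ and $z_i\leftarrow0$ for all levels $i\geq0$\;
\For{$t=1,2,\dots,T$}{
  Receive $\gamma_t^1,\dots,\gamma_t^N$; put $s_i=2^{-i}B$ and $p_{-1}=\gamma_t^1$\;
  Call level $i\geq0$ \emph{active} if $0<d_t\leq2s_i$\;
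  \For{\textup{active $i$ in increasing order}}{
    $a_i\leftarrow\sum_nw_i^n\gamma_t^n$;\quad $p_i\leftarrow\sigma_i(z_i)a_i+(1-\sigma_i(z_i))p_{i-1}$\;
  }
  Announce the last $p_i$ (or $p_{-1}$ if no level is active); receive $\omega_t$\;
  \For{\textup{active $i$}}{
    \eIf{$b_t\leq s_i$}{
      update $w_i$ by \eqref{fs} with $s=s_i$ and $\alpha=1/(1+k^2)$\;
      $z_i\leftarrow$ projection of $z_i+\big(\ell_t(p_{i-1})-\ell_t(a_i)\big)/s_i^2$ to $[0,2L_i]$\;
    }{
      $z_i\leftarrow0$\;
    }
  }
  \If{$b_t>B$}{
    \emph{restart}: $B\leftarrow2b_t$; return all $w_i,z_i$ to their initial values\;
  }
}
\caption{aggregation over a chain of decreasing scales.}
\label{alg}
\end{algorithm}

Level $i$ of Algorithm \ref{alg} acts as if all errors were at most $s_i$. Its weight $\sigma_i(z_i)$ grows with the advantage $z_i$ that it has gained over the coarser levels. Weighting a risky forecaster by its accumulated advantage is an idea from \cite{kapralov,sani}, and chains of such combinations appear in \cite{kapralov}. Our choice of $\sigma_i$ lets the advantage pay for most of the damage from a sudden large error. An active level can add only $O(b_ts_i)$ to the loss, rather than $b_t^2$, and this product is the source of the geometric mean. Below, constants in $O$, $\Omega$, $\Theta$ are absolute unless a subscript says otherwise.

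\begin{theorem}\label{thm-upper}
On every interval $I$, Algorithm \ref{alg} satisfies
\[
R_I\leq O\Big(M_I\cdot\big(\ln N+\psi_k(\rho_I)+|I|/k^2\big)\Big).
\]
\end{theorem}
\begin{proof}
We first fix a level $i$ and omit this index from $\sigma,v,L,s,z,w$. Let $\mu=\min(\sigma,1-\sigma)$. For $0<y\leq2^i$ and $x=y/k$ we claim that on the whole real line
\begin{equation}\label{gate}
\sigma'\leq\tfrac15(\mu+k^{-3}),\qquad 4y\sigma'\leq\mu+\tfrac15\min(x,x^3).
\end{equation}
Both $\sigma'$ and $\mu$ are symmetric about $L$ and vanish outside $[0,2L]$, so it suffices to consider $[0,L]$. There $0\leq v\leq1$, $\mu=v^3/2$ and $\sigma'=\frac1{20}(v^2/k+v^3/2^i)$. The first inequality follows from $v^2/k\leq v^3+k^{-3}$. For the second, $4y\sigma'\leq\frac15(xv^2+v^3)\leq\mu+\frac15v^2(x-v)$, and $v^2(x-v)\leq\min(x,x^3)$.

Define $\Phi(z)=\int_0^z\sigma$ and $\overline{\Phi}(z)=\int_z^{2L}(1-\sigma)=\Phi(z)-z+L$. Both functions map $[0,2L]$ to $[0,L]$. Projecting the argument to $[0,2L]$ increases neither of them.

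Consider a round in which level $i$ is active and $b_t\leq s$. All the points $a_j,p_j$ lie in the convex hull of the experts' predictions. Hence $A=\|\omega_t-a_i\|$ and $P=\|\omega_t-p_{i-1}\|$ are at most $s$. For $g=(P^2-A^2)/s^2$ this gives $|g|\leq1$ and $|P-A|\geq s|g|/2$. With $\varepsilon=\sigma(z)$ we have $\varepsilon(1-\varepsilon)\geq\mu(z)/2$, and therefore
\begin{align*}
\ell_t(p_i)\leq\big(\varepsilon A+(1-\varepsilon)P\big)^2
&=\varepsilon A^2+(1-\varepsilon)P^2-\varepsilon(1-\varepsilon)(P-A)^2\\
&\leq\ell_t(p_{i-1})-s^2\big(\varepsilon g+\mu(z)g^2/8\big).
\end{align*}
By \eqref{gate}, the function $\ln(\mu+k^{-3})$ is $\frac15$-Lipschitz. Since $e^{1/5}/5<1/4$, we get $\sigma'\leq\frac14(\mu(z)+k^{-3})$ on $[z-1,z+1]$. Taylor's formula yields $\Phi(z+g)-\Phi(z)\leq\varepsilon g+(\mu(z)+k^{-3})g^2/8$. Denoting the updated state by $z^+$, we conclude that
\begin{align}
\ell_t(p_i)-\ell_t(p_{i-1})&\leq s^2\big(\Phi(z)-\Phi(z^+)+k^{-3}/8\big),\label{coarse}\\
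\ell_t(p_i)-\ell_t(a_i)&\leq s^2\big(\overline{\Phi}(z)-\overline{\Phi}(z^+)+k^{-3}/8\big).\label{own}
\end{align}
Here the second line is obtained by adding $s^2g$ to both sides before $z+g$ is projected.

Now let $I'$ be an interval of $m$ rounds with no restart and with $B>0$. Let $J\geq0$ be any level such that $b_t\leq s_J$ throughout $I'$. We show that
\begin{equation}\label{epoch}
R_{I'}\leq s_J^2\big(2\ln N+134\,\psi_k(2^J)+3m/k^2\big).
\end{equation}
Rounds with $d_t=0$ change neither the regret nor the state, so we ignore them. In all other rounds of $I'$ level $J$ is active, and for each expert $n$
\begin{equation}\label{split}
h_t-l_t^n=\big[\ell_t(a_J)-l_t^n\big]+\big[\ell_t(p_J)-\ell_t(a_J)\big]+\sum_{\text{active }i>J}\big[\ell_t(p_i)-\ell_t(p_{i-1})\big].
\end{equation}

The first term is handled by the usual Fixed Share argument. The function $u\mapsto e^{-u^2/(2s^2)}$ is concave and decreasing on $[0,s]$. Thus, if $b_t\leq s$, the denominator in \eqref{fs} is at most $\exp(-\ell_t(a)/(2s^2))$, where $a=\sum_nw^n\gamma_t^n$. The update therefore multiplies $w^n$ by at least $(1-\alpha)\exp((\ell_t(a)-l_t^n)/(2s^2))$. Since $w^n$ stays in $[\alpha/N,1]$, over at most $m$ consecutive updates we have
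\begin{equation}\label{fsbound}
\sum_t\big(\ell_t(a)-l_t^n\big)\leq2s^2\big(\ln(N/\alpha)-m\ln(1-\alpha)\big).
\end{equation}
For level $J$ this is at most $2s_J^2(\ln N+2\ln(1+k)+m/k^2)$. By \eqref{own}, the second term of \eqref{split} sums to at most $s_J^2(L_J+mk^{-3}/8)$.

For the third term, fix $i>J$. Put $y=2^{i-J}$, $x_i=y/k$, $\lambda_i=\frac15\min(x_i,x_i^3)$ and $\Psi(z)=\Phi(z)+\lambda_iz$, where $\Phi$ is the potential of level $i$. Integrating the second inequality of \eqref{gate} and using $\mu\leq\sigma$, we get $4y\sigma(z)\leq\Psi(z)$ for $z\geq0$. If level $i$ is active and $b_t>s_i$, then $z^+=0$. As $b_t\leq ys_i$ and $d_t\leq2s_i$, in this case
\[
\ell_t(p_i)-\ell_t(p_{i-1})\leq2b_t\|p_i-p_{i-1}\|\leq2b_td_t\sigma(z)\leq4ys_i^2\sigma(z)\leq s_i^2\big(\Psi(z)-\Psi(z^+)\big).
\]
If the level is active and $b_t\leq s_i$, then $z^+-z\leq1$, and \eqref{coarse} bounds the same difference by $s_i^2(\Psi(z)-\Psi(z^+)+\lambda_i+k^{-3}/8)$. An inactive level keeps its state. By telescoping and $2L_i\leq60k$, the total contribution of level $i$ is at most
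\[
s_i^2\big(L_i+\lambda_i(60k+m)+mk^{-3}/8\big).
\]
We sum over $i>J$. We have $\sum s_i^2=s_J^2/3$, and $L_i\leq2^{i-J}L_J$ gives $\sum s_i^2L_i\leq s_J^2L_J$. The numbers $x_i$ form a geometric progression with ratio $2$, so
\[
\sum_{i>J}s_i^2\lambda_i=\frac{s_J^2}{5k^2}\sum_{i>J}\min(x_i,1/x_i)\leq\frac{4s_J^2}{5k^2}.
\]
Altogether $R_{I'}\leq s_J^2\big(2\ln N+4\ln(1+k)+2L_J+48/k+3m/k^2\big)$. This implies \eqref{epoch}, because $\psi_k(2^J)\geq\ln(1+k)\geq\ln2$.

Finally, take an arbitrary $I$ and cut it into restart rounds and the pieces between them. The regret $R_I$ is at most the sum of the regrets on these parts. The value $b_t$ more than doubles from one restart to the next. Hence the sum of $b_t^2$ over the restarts in $I$, which bounds their regret, is at most $\frac43M_I$. To each piece that follows such a restart we apply \eqref{epoch} with $J=0$. The corresponding values $B^2$ sum to at most $\frac{16}3M_I$, and $\psi_k(1)\leq\psi_k(\rho_I)$.

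On the initial piece we have $b_t\leq B\leq2\sqrt{M_I^*}$. If $B=0$, its regret is zero. If $0<B^2<M_I$, we again use $J=0$. Otherwise we use the largest $J$ with $s_J^2\geq M_I$. Then $s_J^2<4M_I$ and $2^J\leq2\rho_I$, so $\psi_k(2^J)\leq2\psi_k(\rho_I)$. Adding the bounds proves the theorem.
\end{proof}

We turn to the lower bound. It shows that a player with small regret in the whole game must fail to learn on some calm interval. Part (a) is the standard halving argument. Part (b) sets the regret on a short interval against the total regret, as do the lower bounds of \cite{chen,daniely} in other settings.

\begin{theorem}\label{thm-lower}
Fix any strategy of the player.

\textup{(a)} For some data there is an interval with $\rho_I=1$, $|I|=\min(T,\lfloor\log_2N\rfloor)$ and $R_I\geq|I|M_I/4$.

\textup{(b)} Suppose that the strategy guarantees $R_{[1,T]}\leq(T/k^2)M_{[1,T]}$, where $1\leq k\leq\sqrt T$. Let $\rho\in[1,\infty]$ and $m=\lfloor\psi_k(\rho)/12\rfloor$. If $m\geq1$, then for some data there is an interval with $\rho_I\leq\rho$, $|I|=m$ and $R_I\geq|I|M_I/4$. Whatever $m$ is, for some data there is an interval with $\rho_I\leq\rho$ and $R_I\geq\psi_k(\rho)M_I/96$.
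\end{theorem}
\begin{proof}
All the data will lie on a line in $\mathbb{H}$, which we identify with $\mathbb{R}$. Let $p$ denote the projection of the player's current prediction to this line. Then $h_t\geq(\omega_t-p)^2$.

(a) During the first $\min(T,\lfloor\log_2N\rfloor)$ rounds, let the experts' predictions run through all binary strings of this length. The outcome is a point of $\{0,1\}$ farthest from $p$. In each round $b_t=1$ and $h_t\geq1/4$, while some expert has zero total loss.

(b) Assume $m\geq1$. Expert 1 always predicts $0$, and the others always predict $1$. Put
\[
Y=\min(\rho,k),\qquad\delta=2Y^2/k^2,\qquad q_j=\delta\big((1+2/Y)^j-1\big).
\]
Summing the geometric progression, we obtain
\begin{equation}\label{identity}
2Yq_j-4\sum_{i=1}^{j-1}q_i=4\delta j\qquad(j\geq1).
\end{equation}
We have $\psi_k(Y)\geq\psi_k(\rho)\ln2$, since either $Y=\rho$ or $\psi_k(Y)=k\ln2$. Hence $m\leq\psi_k(Y)/8$ and
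\[
m\ln\Big(1+\frac2Y\Big)\leq\frac14\ln\Big(1+\frac kY\Big)\leq\ln\Big(1+\frac{k^2}{4Y^2}\Big)=\ln\Big(1+\frac1{2\delta}\Big).
\]
This means that $q_m\leq1/2$.

Nature plays in phases. In the $j$-th round of a phase it compares $p$ with $q_j$. If $p<q_j$, the outcome is $2$ and the round is called \emph{calm}. If $p\geq q_j$, the outcome is $-Y$, the round is called a \emph{shock}, and the phase ends. We have $b_t=2$ in calm rounds and $b_t=Y+1$ in shocks, so $M_{[1,T]}\leq4Y^2$.

Suppose that no phase contains $m$ calm rounds. We estimate the regret to expert 1. A calm round contributes at least $(2-p)^2-4\geq-4q_j$, and a shock contributes at least $(Y+p)^2-Y^2\geq2Yq_j$. By \eqref{identity}, a completed phase of length $j$ contributes at least $4\delta j$. An unfinished last phase has length $j\leq m-1$ and contributes at least
\[
-4\sum_{i=1}^{j}q_i=4\delta(j+1)-2Yq_{j+1}\geq4\delta j-Y.
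\]
Consequently,
\begin{equation}\label{total}
R_{[1,T]}\geq4\delta T-Y.
\end{equation}
Since $Y\geq1$ and $T\geq k^2$, the right-hand side is at least $7Y^2T/k^2>(T/k^2)M_{[1,T]}$. This contradicts the guarantee.

Thus some phase begins with an interval $I$ of $m$ calm rounds. On it $p<q_m\leq1/2$, so in each round the player loses more than $9/4$ while expert 2 loses $1$. As $M_I=4$ and $\rho_I\leq Y\leq\rho$, this is the required interval. The last claim follows from (a) and $\max(1,m)\geq\psi_k(\rho)/24$.
\end{proof}

The example in (b) uses constant experts and only two outcomes, which may be announced in advance. It also applies to the expected regret of a randomized player: take for $p$ the expected prediction and use Jensen's inequality. With $\rho=\infty$, it shows that for $T\geq4(2\ln N+1)$ every strategy with the guarantee of \cite{korotin} suffers $R_I=\Omega\big(\sqrt{T/\ln N}\big)M_I$ on some interval.

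Moreover, Theorem \ref{thm-upper} is optimal for each $k\geq3$ and each $\rho$. Indeed, let $f$ be finite and non-decreasing, and suppose that $R_I\leq M_I(f(\rho_I)+|I|/k^2)$ can be guaranteed for every $T$. For large $T$ the hypothesis of (b) holds with $k/2$ in place of $k$. Since $1/4-1/k^2\geq1/8$, we get
\[
f(\rho)\geq\tfrac18\max\big(\lfloor\log_2N\rfloor,\lfloor\psi_{k/2}(\rho)/12\rfloor\big)=\Omega\big(\ln N+\psi_k(\rho)\big).
\]
Optimizing over $k$ now gives the exact orders for a fixed horizon.

\begin{theorem}\label{thm-minimax}
\textup{(a)} For $\rho\in[1,\infty]$, let $V(\rho)$ be the infimum of those $C$ for which some strategy guarantees $R_I\leq CM_I$ on all intervals with $\rho_I\leq\rho$. Then
\[
V(\rho)=\Theta\Big(\min\big(T,\ \ln N+\psi_{T^{1/3}}(\rho)\big)\Big).
\]

\textup{(b)} For $\theta\in[0,1]$, let $C_\theta$ be the infimum of those $C$ for which some strategy guarantees
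\begin{equation}\label{theta}
R_I\leq C\,M_I^{1-\theta}(M_I^*)^{\theta}\quad\text{on all intervals }I.
\end{equation}
Then
\[
C_\theta=\begin{cases}
\Theta_\theta\big(\min(T,\ \ln N+T^{(1-2\theta)/(3-2\theta)})\big),&\theta<1/2,\\
\Theta\big(\min(T,\ \ln(NT))\big),&\theta\geq1/2.
\end{cases}
\]
\end{theorem}
\begin{proof}
Any convex combination of the predictions has $R_I\leq TM_I$, and Theorem \ref{thm-lower}(a) gives the lower bound $\Omega(\min(T,\ln N))$ in all cases. It remains to treat the other terms.

(a) Let $\kappa=T^{1/3}$, and note that $\rho_{[1,T]}=1$. If $C$ is attainable, then either $C>\kappa\geq\psi_\kappa(\rho)$, or Theorem \ref{thm-lower}(b) applies with $k=\kappa$ and gives $C\geq\psi_\kappa(\rho)/96$. For the upper bound we use Theorem \ref{thm-upper} with $k=\sqrt{T/\min(\rho,\kappa)}$. Then $T/k^2=\min(\rho,\kappa)\leq\psi_\kappa(\rho)/\ln2$. If $\rho\geq\kappa$, then $k=\kappa$. Otherwise $k/\rho=(\kappa/\rho)^{3/2}$. In both cases $\psi_k(\rho)\leq\frac32\psi_\kappa(\rho)$.

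(b) The right-hand side of \eqref{theta} equals $CM_I\rho_I^{2\theta}$. Let $\theta<1/2$, $\beta=1-2\theta$ and $k=T^{1/(2+\beta)}$, so that $T/k^2=k^\beta$. If $C$ is attainable, then either $C>k^\beta$, or Theorem \ref{thm-lower}(b) with $\rho=k$ gives $Ck^{2\theta}\geq\psi_k(k)/96=k\ln2/96$. Hence $C=\Omega(k^\beta)$. The inequality $\ln(1+x)\leq x^\beta/\beta$ gives $\psi_k(\rho)\leq k^\beta\rho^{2\theta}/\beta$, so Theorem \ref{thm-upper} provides the matching upper bound. For $\theta\geq1/2$, the lower bound is $C_\theta\geq V(1)$. The upper bound follows from Theorem \ref{thm-upper} with $k=\sqrt T$, because $\psi_k(\rho)\leq\rho^{2\theta}\ln(1+k)$.
\end{proof}

Call a strategy \emph{blind} if $\overline{\gamma}_t=\sum_nw_t^n\gamma_t^n$, where the probability vector $w_t$ depends only on the rounds before $t$. Exponential weights and Fixed Share are blind for any learning rates computed from past rounds. The algorithm of \cite{korotin} and Algorithm \ref{alg} are not, since they use $d_t$. For blind strategies, a logarithmic factor is impossible for every $\theta<1$.

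\begin{theorem}\label{thm-blind}
If a blind strategy guarantees \eqref{theta} with $0\leq\theta<1$, then $C=\Omega\big(T^{(1-\theta)/(2-\theta)}\big)$. In particular, it needs a factor $\Omega(T^{1/3})$ for the geometric mean and $\Omega(\sqrt T)$ for $M_I$.
\end{theorem}
\begin{proof}
Let $Y=T^{1/(2-\theta)}$. We must show that $C=\Omega(Y^{1-\theta})$. Since $C\geq1/4$ by Theorem \ref{thm-lower}(a), we may assume $Y\geq12$. We may also assume $C\leq Y^{1-\theta}=T/Y$.

We repeat the construction of Theorem \ref{thm-lower}(b) with this $Y$, with $\delta=2$ and with $m=\lfloor Y/12\rfloor$. Then $q_m\leq2(e^{1/6}-1)<1/2$. Now $p=1-w_t^1$, which nature knows before it chooses the experts' predictions. Calm rounds are unchanged. In a shock, expert 1 predicts $0$, the others predict $\sqrt Y$, and the outcome is $-\sqrt Y$.

A shock still contributes $Y(1+p)^2-Y\geq2Yq_j$, but now $M_{[1,T]}\leq4Y$. The guarantee gives $R_{[1,T]}\leq4T$, whereas \eqref{total} would give $R_{[1,T]}\geq7T$. So some phase begins with an interval $I$ of $m$ calm rounds. On it $R_I\geq mM_I/4$ and $M_I^*\leq YM_I$. Therefore $CY^\theta\geq m/4\geq Y/96$.
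\end{proof}

A player who restarts the algorithm of \cite{korotin} at known change points pays, on each segment, only for the maximal loss of that segment. By Theorem \ref{thm-minimax}, with unknown change points no strategy matches this on every segment within a logarithmic factor. The sum of these bounds, however, can be matched within such a factor.

\begin{theorem}\label{thm-tracking}
There is a strategy such that, for every partition of $[1,T]$ into intervals $I_1,\dots,I_K$,
\[
\sum_{j=1}^KR_{I_j}\leq O\Big(\ln(NT)\sum_{j=1}^KM_{I_j}\Big).
\]
\end{theorem}
\begin{proof}
We keep $B$, the scales $s_i$ and the restarts of Algorithm \ref{alg}, but nest the levels in the opposite order. Let $H=\lceil\log_2T\rceil$ and $a_{H+1}=\gamma_t^1$. For $i=H,\dots,0$, let $a_i$ be a weighted mean of the $N+1$ inputs $\gamma_t^1,\dots,\gamma_t^N,a_{i+1}$. Its weights are uniform at the start and after each restart. In rounds with $0<b_t\leq s_i$ they are updated by \eqref{fs} for these $N+1$ inputs, with scale $s_i$ and $\alpha=1/(T+1)$. The player announces $a_0$. By \eqref{fsbound}, on any interval with no restart and with $b_t\leq s_i$ throughout, the regret of $a_i$ to each of its inputs is at most $\Lambda s_i^2$, where $\Lambda=2\ln((N+1)(T+1))+2$.

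Consider a maximal interval $E$ with no restart. If $B=0$ there, all losses on $E$ vanish, so let $B>0$. The partition cuts $E$ into at most $T$ pieces $Q$. Let $J(Q)$ be the largest $i\leq H$ with $s_i^2\geq M_Q$. Then $s_{J(Q)}^2\leq4M_Q+B^2/T$. For $t\in Q$ we write
\[
h_t-l_t^n=\sum_{i<J(Q)}\big[\ell_t(a_i)-\ell_t(a_{i+1})\big]+\big[\ell_t(a_{J(Q)})-l_t^n\big].
\]
For a fixed $i$, the pieces with $J(Q)>i$ merge into at most $1+\#\{Q:J(Q)\leq i\}$ intervals, and $b_t\leq s_i$ on each of them. Hence
\[
\sum_QR_Q\leq\Lambda\Big(\sum_{i\geq0}s_i^2+\sum_Q\sum_{i\geq J(Q)}s_i^2+\sum_Qs_{J(Q)}^2\Big)=O\Big(\Lambda\big(B^2+\sum_QM_Q\big)\Big).
\]
The first piece of $E$ has $M_Q\leq B^2$. Every other piece contains the first round of its interval $I_j$, and we charge it to $M_{I_j}$. Over all $E$, each $j$ is charged at most once. As in the proof of Theorem \ref{thm-upper}, the values $B^2$ and the losses in restart rounds sum to $O(M_{[1,T]})$. Since $M_{[1,T]}\leq\sum_jM_{I_j}$, the claim follows.
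\end{proof}

\end{document}
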